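\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcounter{head}
\def\head#1{\vskip\baselineskip\noindent\refstepcounter{head}%
\textbf{\large\thehead. #1:~}}
\newtheorem{theorem}{Theorem}

\def\dd{{\rm d}}
\def\e{{\rm e}}
\def\E{{\mathbb E}}
\def\X{{\cal X}}
\def\V{{\cal V}}
\def\Cas{{\cal C}}
\def\Sch{{\mathbb S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\He}{He}

\begin{document}

\begin{center}
\Large{\bf The Rotation in a Product of Random Matrices}\\[3mm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\it
We study the rotation $R$ in the polar decomposition of an infinite product
of random $d\times d$ matrices close to the identity, that is, of Brownian
motion on $GL(d,\mathbb R)$ at time $t/d$, in the limit $d\to\infty$. For
fixed $t$ the normalized trace of $R$ tends to $(1+t/4)\,\e^{-t/2}$. The
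rotation becomes uniform abruptly at $t=2\log d+2\log\log d+O(1)$, and we
find the limiting profile in total variation. The Gram--Schmidt rotation of
the same matrix is already uniform at times when $R$ is still almost
singular to the uniform law. Corresponding results hold for products of
symmetric matrices.
\end{abstract}

\head{Introduction}
A long product of random matrices both stretches and rotates. When the
factors are close to the identity and isotropically distributed, the
stretching is well understood, because the singular values form a diffusion
of their own \cite{NRW,IS}. For complex matrices of large dimension the
polynomial moments \cite{Kemp} and the eigenvalues \cite{BCKP} are also
known. The rotation is harder to isolate, since its motion depends on the
singular values. Jackson, Lautrup, Johansen and Nielsen \cite{JLJN} found
the joint law of the stretch and the rotation angle $\theta$ for real
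$2\times2$ matrices. Related heat kernel formulas are given in
refs.\,\cite{Bon,Mori,Shi}. We ask what becomes of $\theta$ in high
dimension: how long does the rotation remember that the product started at
the identity?

Let $B$ be a $d\times d$ matrix of independent standard real Brownian
motions, fix $\kappa\ge0$, and consider the It\^o equation
\begin{align}\label{eY}
\dd Y=Y\,\dd Z,\qquad Y_0=1,\qquad
Z=\tfrac12(B+B^\top)+\tfrac\kappa2(B-B^\top)~.
\end{align}
For $\kappa=1$ the solution at time $\tau$ is the ensemble of
ref.\,\cite{JLJN}, the limit as $N\to\infty$ of
$\prod_{n\le N}(1+\sqrt{\tau/N}\,X_n)$. For $\kappa=0$ every factor is
symmetric. Our subject is
\[
R=Y(Y^\top Y)^{-1/2}\in SO(d)~,
\]
the rotation nearest to $Y$. When $\kappa=0$ it is the holonomy of a Brownian
path in the space of positive matrices, closed up by a geodesic. Throughout
we write
\begin{align}\label{em}
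t=\tau d,\qquad \gamma=\frac{1+\kappa^2}4,\qquad h=1+\frac t4,\qquad
m=d\,h\,\e^{-\gamma t}~.
\end{align}
We shall prove that, for fixed $\kappa$ and $d\to\infty$, the mean of $\Tr R$
is asymptotic to $m$ as long as $t\le d^{1/5}$. We shall also prove that the
total variation distance between the law of $R$ and Haar measure is
$\erf(m/\sqrt8)+o(1)$, uniformly in all $\tau>0$. The distance therefore
drops from one to zero at $\gamma t=\log d+\log\log d+O(1)$.

The closest earlier result is M\'eliot's theorem \cite{Mel} that Brownian
motion on $SO(d)$ has a cutoff. It applies to the rotation obtained from $Y$
by the Gram--Schmidt procedure, and places the cutoff of that rotation at
$\gamma t\sim\log d$. It does not apply to $R$, which is not a Brownian
motion. Norris, Rogers and Williams \cite{NRW} described the singular vectors
of $Y$ for fixed $d$ and $\tau\to\infty$, whereas the transition occurs at
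times $\tau\to0$. To our knowledge neither the factor $1+t/4$ nor the mixing
time of $R$ has been found before.

Several of our methods are borrowed. Conditioning on the path of the spectrum
is the idea behind the eigenvector moment flow of Bourgade and Yau
\cite{BY}. The transported quantity of section \ref{sAverages} is a hyperbolic
analogue of an observable of Bourgade \cite{Bou}. The exchange of rotations
for positive matrices was suggested by Flensted-Jensen's duality \cite{FJ}.
The use of characters to bound total variation goes back to Diaconis and
Shahshahani \cite{DS1}, and its refinement for limit profiles to Teyssier
\cite{Tey}.

In section \ref{sDiffusion} we express the Fourier coefficients of $R$, for
every $d$, through an auxiliary positive matrix. Section \ref{sSingular}
bounds the density of the singular values. The low Fourier coefficients are
evaluated in section \ref{sAverages}, and the series is summed in section
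\ref{sLimit}. The estimates needed for the high coefficients are proved in
the Appendix. Constants $C$ never depend on $d$ or $\tau$, but may depend on
$\kappa$.

\head{The diffusion equation}\label{sDiffusion}
Reading \eqref{eY} in the Stratonovich sense multiplies $Y$ by a positive
scalar and leaves $R$ unchanged, and we do so from now on. The process
$YY^\top$ is then Brownian motion on the positive matrices, whatever the
value of $\kappa$. Almost surely its eigenvalues are distinct at all positive
times \cite{NRW}. After any time $\epsilon>0$ we may thus write
\[
Y=U\e^xV^\top,\qquad x={\rm diag}(x_1>\dots>x_d),\qquad R=UV^\top~,
\]
with $U,V\in SO(d)$ continuous. Put $x_{ij}=x_i-x_j$ and
\[
\dd\alpha=U^\top\!\circ\dd U,\qquad \dd\omega=V^\top\!\circ\dd V,\qquad
\dd W=V^\top\!\circ\dd Z\,V~.
\]
The equation for $Y$ says that $\dd x_i=\dd W_{ii}$ and that
$\e^{-x_{ij}}\circ\dd\alpha_{ij}-\dd\omega_{ij}=\dd W_{ij}$ for $i\ne j$. The
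martingale part of $W$ has the law of $Z$. Its drift
$\frac12(\dd W\dd\omega-\dd\omega\,\dd W)$ is diagonal, since different pairs
$\{i,j\}$ carry independent noises. Solving, we find
\begin{align}
\dd x_i&=\dd\beta_i+\frac12\sum_{j\ne i}\coth x_{ij}\,\dd\tau~,\label{ex}\\
\dd\alpha_{ij}&=-\frac{\dd\xi_{ij}}{\sqrt2\sinh x_{ij}},\qquad
\dd\omega_{ij}=-\frac{\coth x_{ij}\,\dd\xi_{ij}+\kappa\,\dd\eta_{ij}}{\sqrt2}
\qquad(i<j)~,\label{eframes}
\end{align}
with independent standard Brownian motions $\beta_i,\xi_{ij},\eta_{ij}$. Let
$\X$ be the $\sigma$-field generated by the whole path of $x$. By pathwise
uniqueness in \eqref{ex}, the increments of $\xi$ and $\eta$ after time
$\epsilon$ are independent of $\X$ and the past up to $\epsilon$ taken
together.

We use the standard description of the irreducible unitary representations
$\pi$ of $SO(d)$ \cite{GW}. They are labelled by Young diagrams $\lambda$
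with at most $d/2$ rows. A diagram with exactly $d/2$ rows labels two of
them, and sums over $\lambda$ include both. We write $n=|\lambda|$ for the
number of boxes, $\chi_\lambda$ for the character and $d_\lambda$ for the
dimension. With $J_{ij}=e_{ij}-e_{ji}$, the operators
$L_{ij}={\rm i}\,\pi(J_{ij})$ are Hermitian, and
\begin{align}\label{eCasimir}
\sum_{i<j}L_{ij}^2=c_\lambda=\|\lambda\|^2+w_\lambda,\qquad
\|\lambda\|^2=\sum_r\lambda_r^2,\qquad w_\lambda=\sum_r\lambda_r(d-2r)~.
\end{align}
Conjugation of $Y$ by an orthogonal matrix preserves its law and fixes $x$.
The conditional law of $R$ given $\X$ is therefore conjugation invariant, and
is determined by
\[
a_\lambda(\tau)=\E[\chi_\lambda(R_\tau)\mid\X]~.
\]

The matrix $Q=V^\top U$ is conjugate to $R$ and obeys
$\dd Q=Q\circ\dd\alpha-\circ\,\dd\omega\,Q$. Given $\X$, the equation for
$\pi(Q)$ is linear with deterministic continuous coefficients. Averaging it
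with \eqref{eframes} and $\coth^2=1+\sinh^{-2}$, we see that
$\Psi=\E[\pi(Q)\mid\X]$ satisfies
\begin{align}\label{eDiffusion}
\frac{\dd\Psi}{\dd\tau}=-\gamma c_\lambda\Psi+{\cal L}\Psi,\qquad
{\cal L}\Psi=\sum_{i<j}
\frac{2\cosh x_{ij}\,L_{ij}\Psi L_{ij}-L_{ij}^2\Psi-\Psi L_{ij}^2}
{4\sinh^2x_{ij}}~.
\end{align}
The propagator of this equation is an average of maps
$\Psi\mapsto\pi(k)\Psi\pi(k')$ with $k,k'\in SO(d)$, so it contracts the
operator norm. Also $\|\pi(Q_\epsilon)-1\|=\|\pi(R_\epsilon)-1\|\to0$. Hence,
almost surely as $\epsilon\to0$ along a sequence,
\[
a_\lambda(\tau)=\e^{-\gamma c_\lambda\tau}\lim_{\epsilon\to0}\Tr\Phi(\tau),
\qquad\text{where}\quad \frac{\dd\Phi}{\dd\tau}={\cal L}\Phi,\quad
\Phi(\epsilon)=1~.
\]

The operator $\cal L$ has a second interpretation. Take new independent
Brownian motions $\xi',\eta'$, and let $g\in SO(d,\mathbb C)$ solve
\begin{gather*}
\dd g=\sum_{i<j}\bigl(p_{ij}\circ\dd\xi'_{ij}
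+{\rm i}\,q_{ij}\circ\dd\eta'_{ij}\bigr)J_{ij}\,g,\qquad g_\epsilon=1~,\\
p_{ij}^2=\frac1{8\sinh^2(x_{ij}/2)},\qquad
q_{ij}^2=\frac1{8\cosh^2(x_{ij}/2)}~.
\end{gather*}
The matrix $M=gg^*$ is positive and has determinant one. Extend $\pi$
holomorphically, so that $\pi(M)=\pi(g)\pi(g)^*$ is also positive. Each pair
$i<j$ contributes
\[
\tfrac12(p^2+q^2)\,2L\pi(M)L-\tfrac12(p^2-q^2)\bigl(L^2\pi(M)+\pi(M)L^2\bigr)
\]
to the drift of $\pi(M)$, and this is the corresponding term of
${\cal L}\pi(M)$. Thus $\Phi=\E[\pi(M)\mid\X]\ge0$, and
\begin{align}\label{eDual}
a_\lambda(\tau)=\e^{-\gamma c_\lambda\tau}
\lim_{\epsilon\to0}\E[\chi_\lambda(M_\tau)\mid\X]~.
\end{align}

The singularities of $\cal L$ cancel in the trace:
\begin{align}\label{eV}
\frac{\dd}{\dd\tau}\Tr\Phi=\Tr(\V\Phi),\qquad
\V=\sum_{i<j}v(x_{ij})L_{ij}^2,\qquad v(y)=\frac1{4\cosh^2(y/2)}~.
\end{align}
Since $\Phi$ and $\V$ are both nonnegative, we obtain for every $d$, $\tau$
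and $\lambda$
\begin{align}\label{eSandwich}
d_\lambda\e^{-\gamma c_\lambda\tau}\le a_\lambda(\tau)\le
d_\lambda\e^{-\gamma c_\lambda\tau}\exp\int_0^\tau\|\V\|\,\dd\tau'~.
\end{align}
Moreover $\V\le c_\lambda/4\le\gamma c_\lambda$, so that
\emph{$a_\lambda(\tau)$ is positive and nonincreasing in $\tau$}.

As a check, take $d=2$, $\kappa=1$ and $\chi=\e^{{\rm i}n\theta}$. With
$z=\cosh x_{12}$ the decay rate $\gamma c_\lambda-\V$ equals
$n^2z/(2z+2)$, which is the potential in the equation for $G_n$ in
ref.\,\cite{JLJN}.

The left side of \eqref{eSandwich} also has a meaning. Write $Y=\Lambda O$,
with $\Lambda$ lower triangular with positive diagonal and $O\in SO(d)$.
Above the diagonal, $\circ\,\dd O\,O^\top$ agrees with
$O\circ\dd Z\,O^\top$. These entries are independent Brownian increments of
variance $2\gamma\,\dd\tau$, the drift again being diagonal. The
Gram--Schmidt rotation $O$ is thus a Brownian motion on $SO(d)$, and
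\begin{align}\label{eGS}
\E\,\chi_\lambda(O_\tau)=d_\lambda\e^{-\gamma c_\lambda\tau}~.
\end{align}
Every Fourier coefficient of $R$ is at least as large as that of $O$.

\head{The singular values}\label{sSingular}
The size of $\V$ is governed by
\[
\nu(\tau)=\sup_{y\in\mathbb R}\sum_jv(y-x_j)~.
\]
To bound it, put $T_i=\tanh(y-x_i)$ and $H(\tau,y)=d^{-1}\sum_iT_i$, and let
primes denote derivatives in $y$. We have $|H|\le1$, $0\le H'\le1$ and
$|H''|\le1$. The addition formula for $\tanh$ gives
$(T_i'-T_j')\coth x_{ij}=T_iT_j'+T_jT_i'$. Together with $T_i''=-2T_iT_i'$,
this turns \eqref{ex} into the Burgers equation
\begin{align}\label{eBurgers}
\dd H=\Bigl(-\frac d2HH'+\frac14H''\Bigr)\dd\tau-\frac1d\sum_iT_i'\,\dd\beta_i~.
\end{align}
All coefficients are bounded, so the equation holds down to $\tau=0$, where
$H=\tanh y$.

Consider the characteristics and the deviation along them,
\begin{align}\label{eChar}
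y_\tau(u)=u+\frac t2\tanh u,\qquad D(\tau,u)=H(\tau,y_\tau(u))-\tanh u~.
\end{align}
For fixed $u$ we have $\dd D=-\frac d2H'D\,\dd\tau+\dd F$, where $F$ is
$\frac14\int H''\dd\tau$ plus a martingale with bracket at most $\tau/d$.
Since $H'\ge0$, variation of constants gives $\sup|D|\le2\sup|F|$. In the
range $t\le d^{1/5}$ the martingale exceeds $d^{-1/2}$ in modulus with
probability at most $2\exp(-d^{4/5}/2)$. Otherwise $|D|\le4d^{-1/2}$
throughout this range.

Apply this to the points $u$ for which $\tanh u$ is a multiple of $d^{-1/2}$.
There are at most $3\sqrt d$ of them. Both terms of $D$ increase from $-1$ to
$1$ as functions of $u$, so we may interpolate between these points. The
$\X$-measurable event
\[
\Omega=\bigl\{|D(\tau,u)|\le5d^{-1/2}\text{ for all $u$ and all }
t\le d^{1/5}\bigr\}
\]
therefore satisfies
\begin{align}\label{eOmega}
{\mathbb P}(\Omega^c)\le6\sqrt d\,\exp(-d^{4/5}/2)~.
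\end{align}

The function $y_\tau(u)\mapsto\tanh u$ has slope at most $2/(2+t)$. Compare
$H'$ with a difference quotient of step $4d^{-1/4}$ and use $|H''|\le1$. On
$\Omega$ this gives $H'\le2/(2+t)+5d^{-1/4}$. Now $v$, $\sech$ and $\sech^2$
have the Fourier transforms
\[
\frac{\pi k}{\sinh\pi k},\qquad\frac\pi{\cosh(\pi k/2)},\qquad
\frac{\pi k}{\sinh(\pi k/2)}~.
\]
It follows that $v$ is a positive definite function and that
$v=\frac1{2\pi}\sech*\sech^2$, whence $\nu\le\frac d2\sup H'$. On $\Omega$,
for $t\le d^{1/5}$, we conclude that
\begin{align}\label{enu}
\frac\nu d\le\frac1{2+t}+3d^{-1/4},\qquad
\exp\int_0^\tau\nu\,\dd\tau'\le Ch~.
\end{align}

\head{Averages}\label{sAverages}
In this section $t\le d^{1/5}$. We compute $\Tr M$ from a quantity that is
nearly constant along the characteristics. Put
\[
S_i=\sech(y_\tau(u)-x_i),\qquad T_i=\tanh(y_\tau(u)-x_i),\qquad
A(\tau,u)=\frac1d\sum_iM_{ii}S_i>0~.
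\]
In the defining representation, $\cal L$ gives $M_{ii}$ the drift
\[
\sum_{j\ne i}\frac{\cosh x_{ij}\,M_{jj}-M_{ii}}{2\sinh^2x_{ij}}~.
\]
By \eqref{ex} and \eqref{eChar}, the drift of $S_i$ is
\[
\tfrac12S_iT_i\Bigl(\sum_{j\ne i}\coth x_{ij}-d\tanh u\Bigr)
+\tfrac12S_i(2T_i^2-1)~.
\]
The two processes have independent driving noises. From the identities
$S_i/S_j=\cosh x_{ij}+T_i\sinh x_{ij}$ and
$S_j/S_i=\cosh x_{ij}-T_j\sinh x_{ij}$ we get
\[
S_iT_i\coth x_{ij}+\frac{\cosh x_{ij}\,S_j-S_i}{\sinh^2x_{ij}}=S_iT_iT_j~.
\]
Collecting the coefficient of each $M_{ii}$ and using
$\sum_{j\ne i}T_j=dH-T_i$, we find that the drift of $A$ is
\begin{align}\label{eDrift}
\frac1{2d}\sum_iM_{ii}S_i\bigl(d\,D\,T_i-S_i^2\bigr)~.
\end{align}
Its modulus is at most $\frac12(d|D|+1)A$.

The martingale part of $A$ is $1/d$ times
\begin{multline*}
\sum_iM_{ii}S_iT_i\,\dd\beta_i
+2\sum_{i<j}p_{ij}(S_i-S_j)\,{\rm Re}M_{ij}\,\dd\xi'_{ij}\\
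+2\sum_{i<j}q_{ij}(S_i+S_j)\,{\rm Im}M_{ij}\,\dd\eta'_{ij}~.
\end{multline*}
Since $|\log(S_i/S_j)|\le|x_{ij}|$, both $4p_{ij}^2(S_i-S_j)^2$ and
$4q_{ij}^2(S_i+S_j)^2$ are at most $2S_iS_j$. Positivity of $M$ gives
$|M_{ij}|^2\le M_{ii}M_{jj}$. The bracket of $A$ therefore grows at a rate
of at most $A^2$.

Consequently $\log(A(\tau,u)/A(\epsilon,u))$ is the sum of a martingale with
bracket at most $\tau\le d^{-4/5}$ and a term which on $\Omega$ is
$O(d^{-3/10})$. The initial value satisfies
\[
\bigl|\log\bigl(A(\epsilon,u)\cosh u\bigr)\bigr|
\le\max_i|x_i(\epsilon)|+\epsilon d/2~,
\]
and $\exp\max_i|x_i(\epsilon)|=\max(\|Y_\epsilon\|,\|Y_\epsilon^{-1}\|)$ tends
to one in every $L^p$, $p<\infty$. Thus, for $\epsilon$ small enough
depending on $d$ and $p$, and uniformly in $u$,
\[
\bigl\|1_\Omega\,(A(\tau,u)\cosh u-1)\bigr\|_p\le C_p\,d^{-3/10}~.
\]

We now integrate over the characteristics. Since $\int\sech=\pi$ and
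$\int\sech^3=\pi/2$,
\begin{align*}
\int A(\tau,u)\Bigl(1+\frac t2\sech^2u\Bigr)\dd u&=\frac\pi d\Tr M~,\\
\int\sech u\,\Bigl(1+\frac t2\sech^2u\Bigr)\dd u&=\pi\Bigl(1+\frac t4\Bigr)~.
\end{align*}
This is the origin of the factor $h$. The ratio $\zeta=\Tr M/(dh)$ is an
average of $A\cosh u$ with respect to a probability measure, and Minkowski's
inequality gives
\begin{align}\label{eTrace}
\|1_\Omega(\zeta-1)\|_p\le C_p\,d^{-3/10}~.
\end{align}

For the other characters we need to know that $M$ has no dominant eigenvalue.
The noise $\xi'$ acts by conjugation and leaves $\Tr M^2$ unchanged. The
noise $\eta'$ acts by the flows $M\mapsto\e^{sL}M\e^{sL}$ with
$L={\rm i}J_{ij}$. Along such a flow the second derivative of $\Tr M^2$ is
\[
8\Tr(L^2M^2)+8\Tr(LMLM)\le16\Tr(L^2M^2)~.
\]
Here $q_{ij}^2/2=v(x_{ij})/4$, and $\V\le\nu$ in the defining representation.
The drift of $\Tr M^2$ is thus at most $4\nu\Tr M^2$. By \eqref{enu}, the
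ratio $\zeta_2=\Tr M^2/(dh)^2$ satisfies
\begin{align}\label{eSquare}
\E[1_\Omega\,\zeta_2]\le Ch^2/d\le Cd^{-3/5}~.
\end{align}

Fix $\lambda$ with $n\ge1$ boxes. For $d>2n$, the character $\chi_\lambda$ is
the Schur function $s_\lambda$ plus Schur functions of lower degree, with
coefficients independent of $d$ \cite{KT}. As a polynomial in the traces of
powers it therefore contains $(\Tr M)^n$ with coefficient $f_\lambda/n!$,
where $f_\lambda$ is the number of standard tableaux of shape $\lambda$. We
have $\Tr M\ge d$, and $\Tr M^k\le(\Tr M^2)^{1/2}(\Tr M)^{k-1}$ for $k\ge2$.
Hence
\[
\Bigl|\frac{\chi_\lambda(M)}{(dh)^n}-\frac{f_\lambda}{n!}\zeta^n\Bigr|
\le C_\lambda\bigl(\zeta_2^{1/2}\zeta^{n-1}+\zeta^n/d\bigr)~.
\]
Take expectations on $\Omega$, using \eqref{eTrace}, \eqref{eSquare} and the
Cauchy--Schwarz inequality. Then let $\epsilon\to0$ in \eqref{eDual} by
Fatou's lemma, and note that $c_\lambda\tau=nt+O_\lambda(d^{-4/5})$. Outside
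$\Omega$ we have $a_\lambda/m^n\le d^n/m^n\le\e^{n\gamma t}$, whose
contribution is negligible by \eqref{eOmega}. We have proved the following.

\begin{theorem}\label{tAverages}
Fix $\kappa\ge0$ and a diagram $\lambda$ with $n$ boxes. As $d\to\infty$,
uniformly for $0<t\le d^{1/5}$,
\begin{align}\label{eLow}
\E\,\Bigl|\frac{a_\lambda}{m^n}-\frac{f_\lambda}{n!}\Bigr|=O(d^{-3/10})~.
\end{align}
In particular, $\E R$ is the scalar matrix
$(1+O(d^{-3/10}))\,(1+t/4)\,\e^{-\gamma t}$.
\end{theorem}

Since $(\Tr R)^2=\chi_{(2)}+\chi_{(1,1)}+1$, the theorem also gives
$\E(\Tr R)^2=(1+o(1))m^2+1$. Therefore
\begin{align}\label{eLLN}
\Tr R/m\to1\quad\text{in probability whenever }m\to\infty~.
\end{align}
(The condition $m\to\infty$ forces $t=O(\log d)$.) For fixed $t$ this says
that $d^{-1}\Tr R\to(1+t/4)\e^{-\gamma t}$.

\head{The limiting distribution}\label{sLimit}
To sum the Fourier series we need bounds that are uniform in $\lambda$. Fix
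$m_0\ge1$, and suppose that $t\le d^{1/5}$ and $d\,\e^{-\gamma t}\le m_0$. It
is shown in the Appendix that on $\Omega$, for large $d$,
\begin{align}\label{eHigh}
a_\lambda\le
\begin{cases}
(Cm)^n/\sqrt{n!}&n\le\sqrt d\\
(Cd^{-1/16})^n&n>\sqrt d~,
\end{cases}
\end{align}
with $C=C(\kappa,m_0)$. The coefficients \eqref{eGS} satisfy the same bounds
with $m$ replaced by $d\,\e^{-\gamma t}$. Note that at most $2^n$
representations have $n$ boxes.

We also use two classical facts about Haar measure. For $d>2n$, the
decomposition of tensors into traceless parts \cite{GW} reads
\[
(\Tr R)^n=\sum_k\binom n{2k}(2k-1)!!\sum_{|\lambda|=n-2k}f_\lambda\chi_\lambda(R)~.
\]
This is the expansion of a monomial in the monic Hermite polynomials, so that
\begin{align}\label{eHermite}
\sum_{|\lambda|=n}f_\lambda\chi_\lambda(R)=\He_n(\Tr R)~.
\end{align}
Secondly, under Haar measure $\Tr R$ converges in law to a standard Gaussian
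\cite{DS2}, and $\int\e^{s\Tr R}\dd R\le2\e^{s^2/2}$ for real $s$. Indeed, on
$O(d)$ each moment of the trace counts invariant tensors and is at most the
number of pairings, and $SO(d)$ carries half the mass of $O(d)$.

Let $d\to\infty$ with arbitrary times $\tau=\tau_d$. Passing to a
subsequence, we may assume that $m\to m_*\in[0,\infty]$.

Suppose first that $0<m_*<\infty$. Then $t=O(\log d)$ and \eqref{eHigh}
applies. On $\Omega$ the $a_\lambda$ are square summable, so the conditional
law of $R$ has the density $\varrho=\sum a_\lambda\overline{\chi_\lambda}$
with respect to Haar measure. Put $\Pi_k=\sum_{n\le k}m^n\He_n(\Tr R)/n!$. By
\eqref{eHermite} and Parseval's identity, for $d>2k$,
\[
\|\varrho-\Pi_k\|_2^2\le
\sum_{|\lambda|\le k}\Bigl(a_\lambda-\frac{f_\lambda m^{|\lambda|}}{|\lambda|!}\Bigr)^2
+\sum_{n>k}\frac{(2C^2m^2)^n}{n!}+\sum_{n>\sqrt d}(2C^2d^{-1/8})^n~.
\]
The first sum tends to zero in probability by \eqref{eLow}. The third tends
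to zero, and the second is uniformly small for large $k$. By the Gaussian
limit and the exponential moment bound,
\[
\bigl\|\Pi_k-\e^{m\Tr R-m^2/2}\bigr\|_2^2\to\sum_{n>k}\frac{m_*^{2n}}{n!}~.
\]
Letting $k\to\infty$, we obtain
\begin{align}\label{eDensity}
\bigl\|\varrho-\e^{m\Tr R-m^2/2}\bigr\|_2\to0\quad\text{in probability.}
\end{align}
Total variation is bounded and convex, so the same approximation holds in
total variation for the unconditional law. Its distance from Haar measure
tends to the distance between two unit Gaussians with means $0$ and $m_*$,
which is $\erf(m_*/\sqrt8)$.

Suppose next that $m_*=0$. The function $m$ decreases in $\tau$, because
$\gamma\ge\frac14$. For any $\delta>0$ and large $d$ there is thus an earlier
time at which $m=\delta$. All $a_\lambda$ are positive and nonincreasing, so
$\|\varrho-1\|_2^2$ is at most its value at that time. By \eqref{eDensity}
this value tends in probability to $\e^{\delta^2}-1$. Hence the distance from
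Haar measure tends to zero. In this case $\e^{m\Tr R}$ also tends to one in
$L^2$.

Finally, if $m_*=\infty$, the event $\Tr R>m/2$ has probability tending to
one by \eqref{eLLN}, and Haar measure tending to zero. The distance then tends
to one. Since the times $\tau_d$ were arbitrary, we arrive at the main result.

\begin{theorem}\label{tMain}
Fix $\kappa\ge0$, let $m$ be given by \eqref{em}, and let $\Delta_d(\tau)$ be
the total variation distance between the law of $R_\tau$ and Haar measure on
$SO(d)$. Then
\[
\lim_{d\to\infty}\ \sup_{\tau>0}\ \bigl|\Delta_d(\tau)-\erf(m/\sqrt8)\bigr|=0~.
\]
In particular, for every real $s$,
\[
\Delta_d\Bigl(\frac{\log d+\log\log d+s}{\gamma d}\Bigr)\longrightarrow
\erf\Bigl(\frac{\e^{-s}}{\sqrt8\,(1+\kappa^2)}\Bigr)~.
\]
Whenever $m$ stays bounded, the total variation distance between the law of
$R$ and the probability measure proportional to $\e^{m\Tr R}\dd R$ tends to
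zero.
\end{theorem}

The second logarithm separates the two rotations contained in $Y$. Take
$\gamma t=\log d+\frac12\log\log d$. Then $m\to\infty$, and the distance of $R$
from Haar measure tends to one. On the other hand $d\,\e^{-\gamma t}\to0$, so
by the remark after \eqref{eHigh} the squares of the nontrivial coefficients
\eqref{eGS} have a sum tending to zero. The distance of the Gram--Schmidt
rotation from Haar measure therefore tends to zero.

\head{Conclusions}
In high dimension the polar rotation of the product of ref.\,\cite{JLJN}
becomes uniform at $\tau=(2\log d+2\log\log d+O(1))/d$. A product of symmetric
factors, none of which rotates at all, needs only twice as long. In both
cases the law passes through the matrix von Mises--Fisher family
$\e^{m\Tr R}$. The delay relative to Brownian motion on $SO(d)$ is caused by
pairs of comparable singular values, which slow the rotation through the
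potential \eqref{eV}. Their effect adds up to the factor $1+t/4$.

We have taken the number of factors to infinity before the dimension, and
have not treated finite products. Nor have we found the limiting eigenvalue
density of $R$ at fixed $t$, of which Theorem \ref{tAverages} gives the first
moment.

\head{Appendix}
We prove \eqref{eHigh}. The representation $\lambda$ of $SO(d)$ is contained
in the irreducible $GL(d)$-module
$\Sch_\lambda\subset(\mathbb C^d)^{\otimes n}$ with the same diagram
\cite{GW}. Let $E_{ij}=\sum_ae_{ij}^{(a)}$, where $a$ labels the tensor
factors, and write $v_{ij}=v(x_{ij})$. Then
\[
\V=\sum_{i,j}v_{ij}\bigl(E_{ij}E_{ji}-E_{ij}^2\bigr),\qquad
\sum_{i,j}v_{ij}E_{ij}^2=\frac n4+\sum_{a\ne b}\sum_{i,j}v_{ij}\,e_{ij}^{(a)}e_{ij}^{(b)}~.
\]
The last inner sum acts as the matrix $(v_{ij})$ on the vectors
$e_i\otimes e_i$, and as zero on their orthogonal complement. It is
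nonnegative because $v$ is positive definite. Therefore
\begin{align}\label{eVplus}
\V\le\sum_{i,j}v_{ij}E_{ij}E_{ji}
=\sum_a\sum_{i,j}v_{ij}\,e_{ii}^{(a)}
+\sum_{a\ne b}\sum_{i,j}v_{ij}\,e_{ij}^{(a)}e_{ji}^{(b)}
\le n\nu+\frac{n^2}4~.
\end{align}
In the last step, each pair $a\ne b$ contributes a transposition multiplied
by a diagonal operator of norm at most $\frac14$. We shall also use
\begin{align}\label{eCauchy}
d_\lambda^2\le(\dim\Sch_\lambda)^2\le\binom{d^2+n-1}n\le\frac{(d^2+n)^n}{n!}~,
\end{align}
which holds because $\Sch_\lambda\otimes\Sch_\lambda$ occurs in the $n$th
symmetric power of $\mathbb C^d\otimes\mathbb C^d$.

\noindent{\it Small diagrams.} Let $n\le\sqrt d$. Then $n\tau\le1$ and
$c_\lambda\ge nd-2n^2$, so that \eqref{eCauchy} gives
\[
d_\lambda\e^{-\gamma c_\lambda\tau}\le(Cd\,\e^{-\gamma t})^n/\sqrt{n!}~.
\]
By \eqref{eVplus} and \eqref{enu}, the remaining factor in \eqref{eSandwich}
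is at most $(Ch)^n$. This proves the first line of \eqref{eHigh}, and its
analogue for \eqref{eGS}.

\noindent{\it A second bound on $\V$.} For large diagrams the term $n^2/4$
is too crude. We claim that, for any integer $k\ge2$,
\begin{align}\label{eBlock}
\nu\le\frac{v(k^2)}k\,d\quad\Longrightarrow\quad
4\V\le\|\lambda\|^2+\Bigl(\sech^2\frac k2+\frac3k\Bigr)nd
\quad\text{on }\Sch_\lambda~.
\end{align}
The coefficient one in front of $\|\lambda\|^2$ is what allows $\kappa=0$.

For a set $I$ of indices let $\Cas_I=\sum_{i,j\in I}E_{ij}E_{ji}$. This is the
Casimir operator of $GL(I)$, and on the module with diagram $\mu$ it equals
\[
\|\mu\|^2+\sum_r\mu_r(|I|+1-2r)~.
\]
For the set of all indices it equals $\|\lambda\|^2+w$, where
$w=w_\lambda+n\le nd$. Since $4v(y)=1-\tanh^2(y/2)$, the first inequality in
\eqref{eVplus} reads
\begin{align}\label{eComplement}
4\V\le\|\lambda\|^2+w-\sum_{i,j}\tanh^2(x_{ij}/2)\,E_{ij}E_{ji}~.
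\end{align}

Cut the real line into intervals $[lk,(l+1)k)$, $l\in\mathbb Z$. For a residue
$s$ modulo $k$, let $K_s$ consist of the indices $i$ for which $x_i$ lies in an
interval with $l\equiv s$. Put $N_s=\sum_{i\in K_s}E_{ii}$. The complement $I$
of $K_s$ splits into blocks $P$. The points $x_i$ of one block lie within a
distance $k^2$ of each other, and different blocks are at least $k$ apart. By
hypothesis $|P|\le\nu/v(k^2)\le d/k$. Every $E_{ij}E_{ji}$ is nonnegative, so
the sum in \eqref{eComplement} is at least
\[
\tanh^2(k/2)\Bigl(\Cas_I-\sum_P\Cas_P\Bigr)~.
\]

Decompose $\Sch_\lambda$ orthogonally, first under $GL(I)$ and then under
$\prod_PGL(P)$. In the first step only diagrams $\mu\subset\lambda$ occur, and
on such a component $N_s=n-|\mu|$. Hence
\[
\Cas_I\ge\|\mu\|^2+w-dN_s-n|K_s|~.
\]
In the second step the highest weights $\mu_P$, taken together, form a weight
of the module $\mu$. No weight is longer than the highest one, so
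$\sum_P\|\mu_P\|^2\le\|\mu\|^2$ and $\sum_P\Cas_P\le\|\mu\|^2+nd/k$. The terms
$\|\mu\|^2$ cancel, and on the whole of $\Sch_\lambda$
\[
\Cas_I-\sum_P\Cas_P\ge w-dN_s-n|K_s|-nd/k~.
\]
Since $\sum_sN_s=n$ and $\sum_s|K_s|=d$, the average of the right side over
$s$ is $w-3nd/k$. Inserting this in \eqref{eComplement} proves \eqref{eBlock}.

\noindent{\it Large diagrams.} Let $n>\sqrt d$. Fix $k$ so that the bracket in
\eqref{eBlock} is at most $\frac1{16}$. By \eqref{enu}, on $\Omega$ and for
large $d$, the hypothesis of \eqref{eBlock} holds for $t_0\le t\le d^{1/5}$,
where $t_0$ is an absolute constant. Before $t_0$ we use
$4\V\le c_\lambda\le\|\lambda\|^2+nd$. Thus
\[
\int_0^\tau\|\V\|\,\dd\tau'\le
\frac14\Bigl(\|\lambda\|^2\tau+\frac{nt}{16}+nt_0\Bigr)~.
\]
As $\gamma\ge\frac14$, the bound \eqref{eSandwich} becomes
\begin{align}\label{eLarge}
a_\lambda\le C^nd_\lambda
\exp\Bigl[-\gamma t\Bigl(\frac{w_\lambda}d-\frac n{16}\Bigr)\Bigr]~.
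\end{align}

Call a column of $\lambda$ long if its length $\ell$ exceeds $d/8$. Let the
long columns contain $n_1$ boxes, and let the others form a diagram $\mu$ with
$n_2=n-n_1$ boxes. A column contributes $\ell(d-\ell-1)$ to $w_\lambda$, and
always $\ell\le d/2$. Hence
\[
\frac{n_1}2+\frac{7n_2}8-\frac nd\le\frac{w_\lambda}d\le n~.
\]
The round bracket in \eqref{eLarge} thus lies between $0$ and $n$. Since
$\e^{-\gamma t}\le m_0/d$, the exponential is at most
$C^nd^{-n_1/2-7n_2/8+n/16}$.

The module $\Sch_\lambda$ occurs in the tensor product of $\Sch_\mu$ with one
exterior power for each long column. Such an exterior power has dimension
$\binom d\ell\le(8\e)^\ell$. By \eqref{eCauchy} and $n>\sqrt d$,
\[
(\dim\Sch_\mu)^2\le\Bigl(\frac{d^2+n}n\Bigr)^{n_2}\frac{n^{n_2}}{n_2!}
\le(2d^{3/2})^{n_2}\,\e^n~.
\]
Therefore $d_\lambda\le C^nd^{3n_2/4}$, and
\[
a_\lambda\le C^nd^{-n_1/2-n_2/8+n/16}\le(Cd^{-1/16})^n~.
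\]
This is the second line of \eqref{eHigh}. By \eqref{eSandwich} it also bounds
the coefficients \eqref{eGS}.

\end{document}
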